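\documentclass[11pt]{article}
\usepackage{amssymb,mathtools,amsthm,enumerate,parskip,geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\restr}{\upharpoonright}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\cyl}[1]{[\![#1]\!]}

\title{Algorithmic learning of probability distributions\\ with the same null sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that always names the uniform measure is correct with probability one on every computable measure equivalent to the uniform measure. We ask what it takes to be correct on every Martin-L\"of random sample, as the framework of Vit\'anyi and Chater requires. We show that an oracle computes such a learner if and only if it is high, and that the same holds for the equivalence class of any continuous computable measure. Thus one equivalence class is as hard to learn as all computable measures together, which strengthens a theorem of Barmpalias and Stephan. If the data are only computably random, no oracle suffices. Without an oracle, a class of mutually equivalent measures can be learned only if it can be learned without looking at the data. For behaviorally correct learning the answer changes: no low oracle learns the measures equivalent to the uniform measure, but some oracle that is not high does.
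\end{abstract}

\section{Introduction}

This article is about the following question on the identification of probability distributions from random data.
\begin{equation}\label{question}
\parbox{12cm}{Suppose that we know in advance which events have probability zero under an unknown computable distribution. How much easier does this make it to find, in the limit, a distribution for which the observed data are random?}
\end{equation}
The setting is that of Vit\'anyi and Chater \cite{VC}, who adapted Gold's identification in the limit \cite{Gold} to probability measures on the Cantor space. A \emph{learner} is any function $\LL:2^{<\omega}\to\Nat$. Its values are read as programs for measures. Infinite binary sequences are called \emph{reals}, and `random' means Martin-L\"of random unless we say otherwise.

\begin{defi}[Success of a learner]\label{def:success}
A learner $\LL$ \emph{EX-succeeds} on a real $X$ if $\LL(X\restr_n)$ converges to an index of a computable measure for which $X$ is random. It \emph{BC-succeeds} on $X$ if there is a computable measure for which $X$ is random and of which $\LL(X\restr_n)$ is an index for almost all $n$. In either sense, it succeeds on a class $\CC$ of computable measures if it succeeds on every real that is random for a member of $\CC$.
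\end{defi}

The measure named by the learner need not belong to $\CC$. This is called weak learning in \cite{BFS}.

Bienvenu, Figueira, Monin and Shen \cite{BFMS} proved that no computable learner succeeds, in either sense, on all computable measures. Barmpalias and Stephan \cite{BS} found that an oracle $A$ computes an EX-learner for all computable measures exactly when it is \emph{high}, that is, $A'\geq_T\emptyset''$. This matches the theorem of Adleman and Blum \cite{AB} for computable functions. Barmpalias, Fang and Stephan \cite{BFS} then proved transfer theorems between the learning of reals and of measures, and obtained the same characterization for the Bernoulli measures.

These lower bounds rely on measures that the data can tell apart. The general theorem of \cite{BFMS} assumes a rich supply of orthogonal measures, and the reductions in \cite{BFS} code a real into a measure so that it can be read off a typical sample. The arguments in \cite{BFMS,BS} make the learner fail with positive probability. In fact, by \cite[Section 4]{BS}, the oracles needed for all computable measures are the same whether one asks for success on every random real or for success with probability one.

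Question \eqref{question} leads to classes where such arguments are unavailable. We write $\mu\ll\rho$ if every $\rho$-null set is $\mu$-null, and call two measures \emph{equivalent} if they have the same null sets. For a computable measure $\rho$ let
\[
\EE(\rho)=\{\mu\ |\ \mu\text{ is a computable measure equivalent to }\rho\}.
\]
The constant learner that names $\rho$ succeeds with probability one on each member of $\EE(\rho)$. Bienvenu and Merkle \cite{BM} showed that equivalent computable measures need not have the same random reals, so this particular learner can miss a null set of random reals. Our main result says that dealing with these null sets is as hard as learning everything. Recall that a measure is \emph{continuous} if it has no atoms.

\begin{thm}\label{thm:main}
Let $\rho$ be a continuous computable measure. An oracle computes a learner that EX-succeeds on $\EE(\rho)$ if and only if it is high.
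\end{thm}

The `if' direction is contained in \cite[Theorem 1.2]{BS}. The converse, proved in Section \ref{sec:main}, implies the harder half of that theorem. It also shows that the gap between success with probability one and success on all random reals is as large as it could be.

For computable learners we can say exactly which subclasses of $\EE(\rho)$ are learnable. It turns out that the data are of no use.

\begin{thm}\label{thm:constant}
Let $\CC$ be a class of computable measures with a member $\rho$ such that $\mu\ll\rho$ for all $\mu\in\CC$. The following are equivalent:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item some computable learner BC-succeeds on $\CC$;
\item some computable learner EX-succeeds on $\CC$;
\item some constant learner EX-succeeds on $\CC$.
\end{enumerate}
\end{thm}

Since the difficulty lies in null sets, one expects it to depend on the notion of randomness. All three of the following possibilities occur.

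\begin{thm}\label{thm:data}
Let $\rho$ be a continuous computable measure, and replace Martin-L\"of randomness throughout Definition \ref{def:success} by another notion.
\begin{enumerate}[\hspace{0.5cm}(a)]
\item With weak 2-randomness, a constant learner EX-succeeds on $\EE(\rho)$.
\item With Demuth randomness, exactly the high oracles compute an EX-learner for $\EE(\rho)$.
\item With computable or Schnorr randomness, no learner at all EX-succeeds on $\EE(\rho)$.
\end{enumerate}
\end{thm}

Finally, the agreement of EX and BC in Theorem \ref{thm:constant} does not survive the addition of an oracle. Let $\lambda$ be the uniform measure, and recall that $A$ is \emph{low} if $A'\equiv_T\emptyset'$.

\begin{thm}\label{thm:BC}
No low learner BC-succeeds on $\EE(\lambda)$. However, for every computable measure $\rho$, some learner that is not high BC-succeeds on $\EE(\rho)$.
\end{thm}

Theorems \ref{thm:constant}, \ref{thm:data} and \ref{thm:BC} are proved in Sections \ref{sec:constant}, \ref{sec:data} and \ref{sec:BC} respectively.

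\section{Background and the case of computable learners}

All measures are probability measures on $2^\omega$ unless stated otherwise. We write $\cyl{\sigma}$ for the set of reals extending a string $\sigma$, and $\mu(\sigma)$ for its measure, and we identify a set of strings with the open set it generates. The \emph{support} of $\mu$ consists of the reals all of whose prefixes have positive measure.

Let $(\varphi_e)$ be a standard list of the partial computable functions. A number $e$ is an \emph{index} of a measure $\nu$ if $\varphi_e(\sigma,r)$ is a rational within $2^{-r}$ of $\nu(\sigma)$ for all $\sigma,r$. A measure is \emph{exact} if it is a computable function from strings to rationals.\footnote{In \cite{BS} indices give exact values. By Lemma \ref{lem:norm}(a) and (F3) below, the choice makes no difference to EX-learning. For BC-learning our negative results cover both conventions, and the learner that we construct names exact measures.} By Martin \cite{Martin}, an oracle is high if and only if it computes a function that dominates all computable functions.

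\subsection{Facts about randomness and computable measures}

Standard references are \cite{DH,Nies} and, for general computable measures, \cite{BM,Rute}. A real is \emph{weakly 2-random} for $\mu$ if it lies in no $\mu$-null $\Pi^0_2$ class. A \emph{Demuth test} for $\mu$ is a sequence of effectively open sets $U_k$ with $\mu(U_k)\leq2^{-k}$ whose indices are given by an $\omega$-c.e.\ function. A real is \emph{Demuth random} if it lies in only finitely many members of each such test. Both notions imply randomness, which implies computable randomness, which implies Schnorr randomness. When no measure is mentioned, $\lambda$ is meant. There are $\Delta^0_2$ Demuth random reals, and no $\Delta^0_2$ real is weakly 2-random \cite[Section 3.6]{Nies}.

We use the following facts about computable measures $\mu,\nu$.
\begin{enumerate}[\hspace{0.5cm}(F1)]
\item $X$ is computably random for $\mu$ if and only if it lies in the support of $\mu$ and the ratio $\kappa(X\restr_n)/\mu(X\restr_n)$ is bounded for each computable measure $\kappa$.
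\item If $(V_k)$ is a computable sequence of clopen sets with $\nu(V_k)\leq2^{-k}$, then a real that lies in infinitely many $V_k$ is not Schnorr random for $\nu$.
\item If $X$ is $\mu$-random and $\limsup_n\nu(X\restr_n)/\mu(X\restr_n)>0$, then $X$ is $\nu$-random.
\end{enumerate}
To see (F3), suppose that a Martin-L\"of $\nu$-test $(U_i)$ captures $X$. Then $m(\sigma)=\sum_i\nu(U_i\cap\cyl{\sigma})$ is a lower semicomputable measure of total mass at most 2, and for each $c$ we have $m(X\restr_n)\geq c\,\nu(X\restr_n)$ for almost all $n$. Hence $X$ is captured by the $\mu$-test whose $i$th member is $\{\sigma\ |\ m(\sigma)>2^{i+1}\mu(\sigma)\}$.

If $\mu\ll\rho$ then $(\mu+\rho)/2$ is equivalent to $\rho$. So (F3) gives:
\begin{equation}\label{eq:ac}
\parbox{12cm}{if $\mu\ll\rho$ are computable, every $\mu$-random real is random for a member of $\EE(\rho)$.}
\end{equation}

The next lemma collects three variants of the familiar passage to exactly computable martingales.

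\begin{lem}[Normalization]\label{lem:norm}
Let $\rho,\kappa$ be computable measures.
\begin{enumerate}[\hspace{0.5cm}(a)]
\item Uniformly in a function $a:2^{<\omega}\to\mathbb{Q}$ we can compute a measure with positive rational values which is at least $\nu/5$ for every measure $\nu$ that satisfies $|a(\sigma)-\nu(\sigma)|\leq4^{-|\sigma|}$ for all $\sigma$.
\item There is an exact measure $\pi\leq2\rho$.
\item There is a computable measure $\pi\leq2\rho$ such that $\kappa(\sigma)<2\rho(\sigma)$ whenever $\pi(\sigma)>0$.
\end{enumerate}
\end{lem}
\begin{proof}
Given $g:2^{<\omega}\to[0,\infty)$ with $g(\emptyset)>0$, define a measure $\hat g$ by $\hat g(\emptyset)=1$ and
\[
\hat g(\sigma j)=\hat g(\sigma)\cdot\frac{g(\sigma j)}{g(\sigma0)+g(\sigma1)},
\]
splitting evenly if the denominator is 0. By induction, $\hat g\geq g/g(\emptyset)$ if always $g(\sigma)\geq g(\sigma0)+g(\sigma1)$, and $\hat g\leq g/g(\emptyset)$ if always $g(\sigma)\leq g(\sigma0)+g(\sigma1)$.

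For (a) take $g(\sigma)=|a(\sigma)|+3\cdot4^{-|\sigma|}$. If $\nu$ is as stated, then $g(\sigma)-\nu(\sigma)$ lies between $2\cdot4^{-|\sigma|}$ and $4\cdot4^{-|\sigma|}$. So the first case applies, and $g(\emptyset)\leq5$.

For (b) compute rationals $v(\sigma)$ such that $\rho(\sigma)-v(\sigma)$ lies between $4^{-|\sigma|}/4$ and $4^{-|\sigma|}/2$. For (c) let $v=\rho-\kappa/2$. In both cases $v(\sigma)\leq v(\sigma0)+v(\sigma1)$, so the second case applies to $g=\max(v,0)$ and gives $\hat g\leq2g\leq2\rho$. In (b) the measure $\hat g$ is exact. In (c) it is computable: since $\hat g(\sigma j)\leq 2g(\sigma j)$, we can always verify either that this value is small or that the denominator is positive.
\end{proof}

We also need a counter that almost surely stops, but runs forever along a given real. This is the idea behind the tally functionals of Bienvenu and Porter \cite{BP} and Porter \cite{Porter}.

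\begin{lem}[Counters]\label{lem:counter}
If $R$ is not weakly 2-random, there is a computable $N:2^{<\omega}\to\Nat$ which is nondecreasing along every real, bounded along $\lambda$-almost every real, and unbounded along $R$.
\end{lem}
\begin{proof}
Let $R$ lie in the null class $\bigcap_jU_j$, where the $U_j$ are uniformly effectively open. Let $N(\eta)$ be the largest $n\leq|\eta|$ such that, for each $j<n$, a prefix of $\eta$ is enumerated into $U_j$ within $|\eta|$ steps.
\end{proof}

\subsection{Proof of Theorem \ref{thm:constant} about constant learners}\label{sec:constant}

Only the implication from (a) to (c) needs a proof. The idea, a relative of the usual majority vote arguments, is to average the answers of the learner over $\rho$-typical data.

For a learner $\LL$, a computable measure $\nu$ and $n\in\Nat$, let $\QQ(\nu,n)$ be the set of reals $Y$ along which $\LL$ does not contradict $\nu$ from step $n$ on. This means that
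\begin{equation}\label{eq:Q}
\varphi_{\LL(Y\restr_m)}(\sigma,r)\text{ is undefined or within }2^{-r}\text{ of }\nu(\sigma),\quad\text{for all }m\geq n\text{ and all }\sigma,r.
\end{equation}
It is a $\Pi^0_1$ class relative to $\LL$.

Suppose that $\LL$ is computable and BC-succeeds on $\CC$. Given $n$ and $Y$, let $a_{n,Y}(\sigma)$ be the first value found when the computations $\varphi_{\LL(Y\restr_m)}(\sigma,2|\sigma|)$, $m\geq n$, are run in parallel. This function is total if $Y$ is $\rho$-random. Let $\nu_{n,Y}$ be the measure that Lemma \ref{lem:norm}(a) computes from it, and put
\[
\nu^\ast=\sum_n2^{-n-1}\int\nu_{n,Y}\,d\rho(Y).
\]
Each $\nu_{n,Y}(\sigma)$ lies in $[0,1]$ and is computed from $Y$ by a procedure that halts with $\rho$-probability one. We can approximate its integral by waiting until the procedure halts on a clopen set of measure close to 1. Hence $\nu^\ast$ is a computable measure.

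Now let $X$ be random for some $\mu\in\CC$. Choose $\nu$ and $n$ such that $X$ is $\nu$-random and $\LL(X\restr_m)$ is an index of $\nu$ for all $m\geq n$. The $\Pi^0_1$ class $\QQ(\nu,n)$ contains $X$, so it has positive $\mu$-measure, and therefore positive $\rho$-measure. For each $\rho$-random $Y$ in this class we have $\nu_{n,Y}\geq\nu/5$. So $\nu^\ast$ is at least a positive multiple of $\nu$, and $X$ is $\nu^\ast$-random by (F3). The constant learner that names $\nu^\ast$ therefore succeeds on $\CC$.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:data}}\label{sec:main}

We borrow two devices from \cite[Section 3]{BS}, which in turn draws on \cite{AB}. The first is a waiting function, computable in the learner, which bounds the time until a guess either produces some output or is abandoned on most continuations of the data. The second is to modify a measure at sparse levels so as to defeat all programs that are often fast.

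If we carried out all of the modifications, the resulting measure would be singular with respect to $\rho$. Instead, a hidden random seed will decide which of them take place. Almost every seed allows only finitely many, so the average over all seeds is absolutely continuous. One particular seed allows enough of them to defeat the learner. If that seed is random, then almost all of the data that it produces are random for the average measure.

A \emph{computable family} is a family of measures $(\rho_Y)_{Y\in2^\omega}$ such that $\rho_Y(\sigma)$ is a rational computed from $Y$ and $\sigma$ by a total Turing functional. Its \emph{average} $\int\rho_Y\,d\lambda(Y)$ is a computable measure. Say that a learner \emph{fails badly} on $X$ if it does not converge along $X$ to an index of a measure for which $X$ is Schnorr random.

\begin{thm}\label{thm:seed}
Let $\rho$ be a continuous computable measure, $\LL$ a learner that is not high, and $R$ a real that is not weakly 2-random. There is a computable family $(\rho_Y)$ with average $\mu\ll\rho$ such that $\LL$ fails badly on a set of positive $\rho_R$-measure.
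\end{thm}

\begin{lem}[Random seeds give random data]\label{lem:seed}
Let $(\rho_Y)$ be a computable family with average $\mu$. If $R$ is random, then $\rho_R$-almost every real is $\mu$-random. The same holds for Demuth randomness.
\end{lem}
\begin{proof}
Let $(U_k)$ be a Martin-L\"of or Demuth test for $\mu$. By Markov's inequality, the sets
\[
\{Y\ |\ \rho_Y(U_{2k+1}\cup U_{2k+2})>2^{-k}\}
\]
form a test of the same kind for $\lambda$. So $R$ lies in only finitely many of them. By the Borel--Cantelli lemma, $\rho_R$-almost every real lies in only finitely many $U_k$. There are only countably many tests.
\end{proof}

Theorem \ref{thm:main} follows. Given a learner that is not high, apply Theorem \ref{thm:seed} with a $\Delta^0_2$ random real $R$. By Lemma \ref{lem:seed} the learner fails on some $\mu$-random real, and by \eqref{eq:ac} it does not succeed on $\EE(\rho)$.

The next three subsections prove Theorem \ref{thm:seed}. By Lemma \ref{lem:norm}(b) we may assume that $\rho$ is exact. We may also assume that $\LL$ fails badly only on a $\rho$-null set, since otherwise the constant family $\rho_Y=\rho$ will do. Let $T=\{\sigma\ |\ \rho(\sigma)>0\}$. This is a computable tree without dead ends and, as $\rho$ is continuous, without isolated paths.

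\subsection{The waiting function of the learner}

Let $t_e(n)$ be the least $s$ such that $\varphi_e(\sigma,r)$ halts within $s$ steps for all $|\sigma|\leq n$ and $r\leq3n$, and let $t_e(n)=\infty$ if there is none. For $s\geq|\sigma|$ consider the clopen set
\[
W(\sigma,s)=\{X\in\cyl{\sigma}\ |\ \LL(X\restr_m)=\LL(\sigma)\text{ for all }m\in[|\sigma|,s]\}.
\]
Let $f(n)$ be the least $s>n$ such that
\begin{equation}\label{eq:wait}
t_{\LL(\sigma)}(n)\leq s\quad\text{or}\quad\rho(W(\sigma,s))\leq2^{-n}\rho(\sigma),\qquad\text{for each }\sigma\in T\text{ with }|\sigma|\leq n.
\end{equation}
Such an $s$ exists. Indeed, if $t_{\LL(\sigma)}(n)=\infty$ then $\LL(\sigma)$ is not an index of a measure, so $\LL$ fails badly on $\bigcap_sW(\sigma,s)$ and this set is $\rho$-null. The function $f$ is nondecreasing and computable in $\LL$, and \eqref{eq:wait} holds for all $s\geq f(n)$.

\begin{lem}[Sparse levels]\label{lem:levels}
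There are computable sequences with $p_0<q_0<p_1<q_1<\cdots$ such that:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item each $\sigma\in T$ of length $p_k$ has at least $(k+1)2^{k+2}$ extensions in $T$ of length $q_k$;
\item the set $S=\{k\ |\ f(q_k)\leq p_{k+1}\}$ is infinite.
\end{enumerate}
\end{lem}
\begin{proof}
Choose a computable increasing $q$ with $q(n)>n$ such that each $\sigma\in T$ of length $n$ has at least $(n+1)2^{n+2}$ extensions in $T$ of length $q(n)$. Since $\LL$ is not high, there is a computable increasing $h\geq q$ with $f(q(n))\leq h(n)$ for infinitely many $n$. Put $r_0=0$ and $r_{j+1}=h(r_j)$. For each such $n$, if $r_j\leq n<r_{j+1}$ then
\[
f(q(r_j))\leq f(q(n))\leq h(n)\leq r_{j+2}.
\]
Infinitely many of these $j$ have the same parity $i\in\{0,1\}$. Let $p_k=r_{2k+i}$ and $q_k=q(p_k)$, and note that $p_k\geq k$.
\end{proof}

\subsection{Small sets for fast programs}

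For $j<(k+1)2^{k+2}$, let $V_{k,j}$ consist of the $j$th extension in $T$ of length $q_k$, in lexicographic order, of each string in $T$ of length $p_k$. For fixed $k$ these sets are pairwise disjoint. If $t_e(q_k)\leq p_{k+1}$, say that $e$ \emph{rejects} $j$ at $k$ when
\begin{equation}\label{eq:reject}
\sum_{\tau\in V_{k,j}}\varphi_e(\tau,3q_k)>2^{-k-1}.
\end{equation}
Let $K_e$ be the set of $k\geq e$ such that $t_e(q_k)\leq p_{k+1}$ and $e$ rejects fewer than $2^{k+2}$ numbers at $k$. These sets are uniformly computable. Each $k$ lies in at most $k+1$ of them, so some $j$ is rejected at $k$ by no $e$ with $k\in K_e$. Let $V_k=V_{k,j}$ for the least such $j$. The sequence $(V_k)$ is computable.

\begin{lem}\label{lem:small}
Let $e$ be an index of a measure $\nu$. Then $K_e$ contains every $k\geq e$ with $t_e(q_k)\leq p_{k+1}$, and $\nu(V_k)\leq2^{-k}$ for all $k\in K_e$.
\end{lem}
\begin{proof}
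The sum in \eqref{eq:reject} differs from $\nu(V_{k,j})$ by at most $2^{q_k}2^{-3q_k}\leq2^{-k-2}$. So $\nu(V_{k,j})>2^{-k-2}$ for each rejected $j$, and by disjointness fewer than $2^{k+2}$ numbers are rejected. If $j$ is not rejected, then $\nu(V_{k,j})\leq2^{-k-1}+2^{-k-2}$.
\end{proof}

\subsection{The family of measures and the failure of the learner}

For $Z\subseteq\Nat$ let $\rho^Z$ be the distribution of the following process. Bits are generated one at a time with the conditional probabilities of $\rho$, with one exception: if the current string has length $p_k$ and $k\in Z$, we pass to its unique extension in $V_k$. The process never leaves $T$, and it has these properties:
\begin{enumerate}[\hspace{0.5cm}(i)]
\item $\rho^Z(V_k)=1$ for each $k\in Z$;
\item if $\sigma\in T$ has length $q_k$ and $\tau$ is an extension of length $p_{k+1}$, then $\rho^Z(\tau)=\rho^Z(\sigma)\rho(\tau)/\rho(\sigma)$;
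\item if $Z$ is finite, then $\rho^Z$ is a convex combination of finitely many conditional measures $\rho(\,\cdot\mid\cyl{\tau})$ with $\tau\in T$, so $\rho^Z\ll\rho$.
\end{enumerate}

Let $N$ be a counter for $R$ as in Lemma \ref{lem:counter}. For a real $Y$, define $Z(Y)$ by recursion on $k$:
\[
k\in Z(Y)\iff\exists e<N(Y\restr_k)\ \Big(k\in K_e\ \wedge\ \big|Z(Y)\cap K_e\cap[0,k)\big|<N(Y\restr_k)\Big).
\]
Then $\rho_Y=\rho^{Z(Y)}$ is a computable family. If $N$ is bounded by $b$ along $Y$, then each $e<b$ puts at most $b$ numbers into $Z(Y)$, so $Z(Y)$ is finite. This is the case for almost every $Y$, so by (iii) the average $\mu$ satisfies $\mu\ll\rho$. On the other hand,
\begin{equation}\label{eq:meets}
\text{if }K_e\text{ is infinite, then so is }Z(R)\cap K_e.
\end{equation}
For if the intersection were finite then, as $N$ is unbounded along $R$, every sufficiently large $k\in K_e$ would enter $Z(R)$.

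The following lemma completes the proof of Theorem \ref{thm:seed}.

\begin{lem}
The learner $\LL$ fails badly on $\rho_R$-almost every real.
\end{lem}
\begin{proof}
For $k\in S$, let $D_k$ be the union of the sets $W(\sigma,p_{k+1})$ over all $\sigma\in T$ of length $q_k$ such that $t_{\LL(\sigma)}(q_k)>p_{k+1}$. Since $f(q_k)\leq p_{k+1}$, each such $\sigma$ satisfies the second alternative of \eqref{eq:wait} with $n=q_k$ and $s=p_{k+1}$. So (ii) gives $\rho_R(D_k)\leq2^{-q_k}$. By the Borel--Cantelli lemma and (i), $\rho_R$-almost every $X$ is a path through $T$ that lies in only finitely many $D_k$ and lies in $V_k$ for all $k\in Z(R)$.

Fix such an $X$, and suppose that $\LL$ converges along $X$ to an index $e$ of a measure $\nu$. For all large $k\in S$ we have $\LL(X\restr_{q_k})=e$ and $X\in W(X\restr_{q_k},p_{k+1})$, but $X\notin D_k$. Hence $t_e(q_k)\leq p_{k+1}$ for these $k$, and $K_e$ is infinite by Lemma \ref{lem:small}. By \eqref{eq:meets}, $X$ lies in $V_k$ for infinitely many $k\in K_e$. The set $K_e$ is computable and $\nu(V_k)\leq2^{-k}$ for $k\in K_e$. So by (F2), $X$ is not Schnorr random for $\nu$.
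\end{proof}

\subsection{Proof of Theorem \ref{thm:data} about other randomness notions}\label{sec:data}

Clause (a) holds because equivalent measures have the same null $\Pi^0_2$ classes.

For the lower bound in (b), apply Theorem \ref{thm:seed} and Lemma \ref{lem:seed} with a $\Delta^0_2$ Demuth random $R$. A learner that is not high then fails badly on a real that is Demuth random for some computable $\mu\ll\rho$, and hence for $(\mu+\rho)/2$.

For the upper bound, use the learner that a high oracle computes by \cite[Theorem 1.2]{BS}. If $X$ is Demuth random for $\mu$, this learner finds a measure $\nu$ for which $X$ is random. By (F1) there is a $c$ with $\mu(X\restr_n)<2^c\nu(X\restr_n)$ for all $n$. Given a Demuth test $(U_k)$ for $\nu$, present $U_{k+c}$ by a prefix-free c.e.\ set and keep only the strings $\sigma$ with $\mu(\sigma)<2^c\nu(\sigma)$. This gives a Demuth test for $\mu$ whose $k$th member contains $X$ whenever $U_{k+c}$ does. So $X$ is Demuth random for $\nu$.

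For (c) we combine the usual construction of a computably random real with the locking sequence argument of Blum and Blum \cite{BB}. Call a computable measure $\pi$ \emph{admissible} if $\pi\leq C\rho$ for some constant $C$.

\begin{lem}[Locking measures]\label{lem:lock}
If a learner $\LL$ converges along every real that is computably random for $\rho$, then there are an admissible $\pi$ and a number $e$ such that $\LL$ converges to $e$ along every real in the support of $\pi$.
\end{lem}
\begin{proof}
Suppose not. List all computable measures as $\kappa_0,\kappa_1,\dots$ and put $\pi_0=\rho$. Given an admissible $\pi_j$, Lemma \ref{lem:norm}(c) provides an admissible $\pi'\leq2\pi_j$ such that $\kappa_j(\sigma)/\rho(\sigma)$ is bounded on the strings with $\pi'(\sigma)>0$. Choose such a string $\sigma$ of length $j$. The measure $\pi'(\,\cdot\mid\cyl{\sigma})$ is admissible, so by our assumption $\sigma$ has an extension $\tau$ with $\pi'(\tau)>0$ and $\LL(\tau)\neq\LL(\sigma)$. Let $\pi_{j+1}=\pi'(\,\cdot\mid\cyl{\tau})$.

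The supports of the $\pi_j$ are nonempty, compact and nested, so they have a common point. It is computably random for $\rho$ by (F1), and $\LL$ diverges along it. This is a contradiction.
\end{proof}

Suppose that $\LL$ EX-succeeds on $\EE(\rho)$ in the sense of computable or of Schnorr randomness. In either case Lemma \ref{lem:lock} applies, so take $\pi$ and $e$ as there. The measure $\pi$ is continuous. Apply Theorem \ref{thm:seed} to $\pi$, the \emph{constant} learner with value $e$, and a $\Delta^0_2$ random real. By Lemma \ref{lem:seed} we get a computable $\mu\ll\pi$ and a $\mu$-random $X$ on which this constant learner fails badly. The real $X$ lies in the support of $\pi$, so $\LL$ converges to $e$ along $X$ and also fails badly on it. But $X$ is random for a member of $\EE(\rho)$ by \eqref{eq:ac}. This contradiction proves (c).

\section{Proof of Theorem \ref{thm:BC} about behaviorally correct learning}\label{sec:BC}

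\subsection{Low learners fail}

Suppose that a low learner $\LL$ BC-succeeds on $\EE(\lambda)$. By the low basis theorem relative to $\LL$, there is a real $R$ which is random relative to $\LL$ and such that $\LL\oplus R$ is low. Since $R$ is $\Delta^0_2$, it has a counter $N$ as in Lemma \ref{lem:counter}.

\begin{lem}\label{lem:classes}
There are classes $\PP_c$, $c\geq1$, uniformly $\Pi^0_1$ relative to $\LL\oplus R$, whose union contains all computable reals and only $R$-computable reals.
\end{lem}
\begin{proof}
For reals $G,Y$, form $\Phi_G(Y)$ by copying $Y$ bit by bit and inserting the next unused bit of $G$ whenever the last copied bit has increased the value of $N$ along $Y$. Reading any real from left to right, we can locate and delete the inserted bits. This defines a total functional $\Delta$ with $\Delta(\Phi_G(Y))=Y$. Let $\xi(G,s)$ be the string that $\Phi_G$ produces from $R\restr_s$. Its length does not depend on $G$, each bit of $G$ appears in it for large $s$, and $\Delta$ maps $\cyl{\xi(G,s)}$ into $\cyl{R\restr_s}$.

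Say that a measure $\nu$ \emph{captures} $G$ with constant $c$ if $\nu(\xi(G,s))\geq2^{-s}/c$ for all $s$. We claim that
\begin{equation}\label{eq:capture}
\text{every real captured by a computable measure is computable in }R.
\end{equation}
The image $\nu'$ of a computable $\nu$ under $\Delta$ is computable, so by (F1) there is a $b$ with $\nu'(R\restr_s)\leq b2^{-s}$ for all $s$. If $\nu$ captures $r$ different reals with constant $c$, then $\nu'(R\restr_s)\geq r2^{-s}/c$ for large $s$, and so $r\leq bc$. Thus the reals that $\nu$ captures with constant $c$ form a finite $\Pi^0_1$ class relative to $R$, which proves \eqref{eq:capture}.

Let $H(G,c)$ be the set of $Y$ such that, for all $m\geq c$ and all $s,r$,
\[
\varphi_{\LL(Y\restr_m)}(\xi(G,s),r)\text{ is undefined or at least }2^{-s}/c-2^{-r}.
\]
Put $\PP_c=\{G\ |\ \lambda(H(G,c))\geq1/c\}$. The relation $Y\in H(G,c)$ is $\Pi^0_1$ relative to $\LL\oplus R$. So $\lambda(H(G,c))$ is upper semicomputable in $G$ and $c$ relative to this oracle, and the $\PP_c$ have the required complexity.

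If $G\in\PP_c$, then $H(G,c)$ contains a random $Y$. For large $m$ the number $\LL(Y\restr_m)$ is an index of a measure, and this measure captures $G$. So $G\leq_TR$ by \eqref{eq:capture}.

Now let $G$ be computable and let $\mu_G$ be the image of $\lambda$ under $\Phi_G$, a computable measure. For almost every $Y$, the real $\Phi_G(Y)$ results from replacing a prefix of $Y$ by another string. There are countably many such replacements, and under each of them the preimage of a null set is null. Hence $\mu_G\ll\lambda$. The real $X=\Phi_G(R)$ is $\mu_G$-random relative to $\LL$, since tests pull back along $\Phi_G$. By \eqref{eq:ac} there are $\nu,n$ such that $X$ is $\nu$-random and $\LL(X\restr_m)$ is an index of $\nu$ for all $m\geq n$.

As $\mu_G(\xi(G,s))\geq2^{-s}$, (F1) shows that $\nu$ captures $G$. So the class $\QQ(\nu,n)$ of \eqref{eq:Q} is contained in $H(G,c)$ for all large $c$. This class is $\Pi^0_1$ relative to $\LL$ and contains $X$. It therefore has positive $\mu_G$-measure, and hence positive $\lambda$-measure. So $G\in\PP_c$ for large $c$.
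\end{proof}

We finish with an argument of Jockusch \cite{Jockusch}. Define a partial computable binary function $\theta_e$ as follows. On input $\langle n,y\rangle$, run $\varphi_e(n)$ and $\varphi_y(y)$ in parallel. If $\varphi_y(y)$ halts first, output a bit different from its value, and if $\varphi_e(n)$ halts first, output 0. If $\varphi_e$ is total, then $\theta_e$ is a computable real. Otherwise every real extending $\theta_e$ computes a binary diagonally noncomputable function. By Stephan \cite{Stephan}, a random real that computes such a function computes $\emptyset'$, which $R$ does not. Hence
\[
\varphi_e\text{ is total}\iff\text{some }\PP_c\text{ contains an extension of }\theta_e.
\]
By compactness the right side is $\Sigma^0_2$ relative to $\LL\oplus R$, and so it is $\Sigma^0_2$ by lowness. Totality is $\Pi^0_2$-complete, and this contradiction proves the first clause of Theorem \ref{thm:BC}.

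\subsection{Measures that follow the reference measure on long intervals}

For the second clause, Lemma \ref{lem:norm}(a) lets us assume that $\rho$ is exact and positive on all strings, provided that we learn all computable $\mu\ll\rho$.

We first show that such a $\mu$ can be made to follow $\rho$ on long intervals of levels without losing any random reals. It may take a very long time to compute where these intervals are, which is why this does not help an EX-learner. A BC-learner, however, can keep replacing its program by equivalent ones that have more of this information built in.

A \emph{code} is a sequence $x$ in which $x(n)$ is either a blank or a table that assigns to each string of length $n$ a multiple of $2^{-n-3}$ in $(0,1)$. It determines a measure $\nu_x$. The conditional probability of 0 after a string of length $n$ is given by the table $x(n)$, or by $\rho$ if $x(n)$ is blank. There are finitely many finite codes $\alpha$ of length $n$, and each determines values $\nu_\alpha(\sigma)$ for $|\sigma|\leq n$. Say that $x$ \emph{covers} $\mu$ if every $\mu$-random real is $\nu_x$-random.

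\begin{lem}[Blank intervals]\label{lem:blank}
Let $\mu\ll\rho$ be computable, let $\ell$ be a computable function with $\ell(n)>n$, and let finitely many infinite computable sets be given. There is a computable code $x$ that covers $\mu$, such that each given set contains infinitely many $n$ for which $x$ is blank on $[n,\ell(n))$.
\end{lem}
\begin{proof}
Replacing $\mu$ by $(\mu+\rho)/2$, we may assume that it is positive on all strings. Since $\mu\ll\rho$, the martingale $M_n(X)=\mu(X\restr_n)/\rho(X\restr_n)$ converges in $L^1(\rho)$. So the uniformly computable numbers $\delta(n)=\int|M_{\ell(n)}-M_n|\,d\rho$ tend to 0. Choose a computable sequence $(n_j)$ that visits each given set infinitely often, with $n_{j+1}>\ell(n_j)$ and $\delta(n_j)<2^{-j}$.

Let $x$ be blank on the intervals $[n_j,\ell(n_j))$. At any other level $n$, choose a table for which the conditional probabilities of both bits are at least $1-2^{-n-1}$ times those of $\mu$. This can be done effectively, because the permissible values of each entry form an interval of length $2^{-n-1}$.

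Let $u_j=\min(1,M_{n_j}/M_{\ell(n_j)})$, which is positive everywhere. Then
\[
\int(1-u_j)\,d\mu=\int\max(0,M_{\ell(n_j)}-M_{n_j})\,d\rho<2^{-j}.
\]
So $\sum_j(1-u_j)$ is lower semicomputable and $\mu$-integrable, and hence finite at each $\mu$-random $X$. For such an $X$ and every $i$,
\[
\frac{\nu_x(X\restr_{n_i})}{\mu(X\restr_{n_i})}\geq\prod_n(1-2^{-n-1})\cdot\prod_ju_j(X)>0.
\]
By (F3), $X$ is $\nu_x$-random.
\end{proof}

Let $(x_e)$ be a standard list of the partial computable codes. In the next subsection we prove the following.

\begin{lem}\label{lem:oracle}
There are a function $A:\Nat^2\to\Nat$ that is not high, and computable codes $y_0,y_1,\dots$, such that:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item for each $i$ we have $x_{A(i,n)}=y_i$ for almost all $n$;
\item each computable $\mu\ll\rho$ is covered by some $y_i$.
\end{enumerate}
\end{lem}

This gives the required learner. Say that a string $\sigma$ \emph{refutes} a pair $(i,c)$ if, for some $n\geq c$, the partial code $x_{A(i,n)}$ extends a finite code $\alpha$ of length $|\sigma|$ with $K(\sigma)<-\log\nu_\alpha(\sigma)-c$. Here $K$ is prefix-free complexity. This relation is c.e.\ in $A$. On input $\tau$ the learner enumerates it for $|\tau|$ steps, takes the least pair $(i,c)$ not yet refuted by a prefix of $\tau$, and outputs a program for the measure coded by $x_{A(i,|\tau|)}$.

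By (a) and the Levin--Schnorr theorem, $X$ is $\nu_{y_i}$-random if and only if, for some $c$, no prefix of $X$ refutes $(i,c)$. So if $X$ is random for a computable $\mu\ll\rho$, then by (b) the learner settles on a pair $(i,c)$ for which $X$ is $\nu_{y_i}$-random. By (a), almost all of its guesses are then indices of $\nu_{y_i}$.

\subsection{Proof of Lemma \ref{lem:oracle}}

We build $A$ by forcing. For this we need a c.e.\ supply of equivalent programs. Given a finite code $\alpha$, an inputless machine $d$ and a number $e$, we can effectively find $w=w(\alpha,d,e)$ such that
\[
x_w(n)\simeq\begin{cases}
\alpha(n)&\text{if }n<|\alpha|,\\
\text{blank}&\text{if }n\geq|\alpha|\text{ and }d\text{ does not halt within }n\text{ steps},\\
x_e(n)&\text{otherwise.}
\end{cases}
\]
If $d$ never halts, then $x_w$ is total and eventually blank. Call $(\alpha,d,e)$ \emph{confirmed} if $d$ halts, say after $s$ steps, $x_e$ extends $\alpha$, and $x_e(n)$ is defined and blank whenever $|\alpha|\leq n<s$. In this case $x_w=x_e$. Let $\approx$ be the equivalence relation generated by the pairs $(w(\alpha,d,e),e)$ for confirmed triples. It is c.e., and $j\approx e$ implies $x_j=x_e$.

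Consider tuples $P=(\gamma;e_0,\dots,e_{k-1})$, where $\gamma$ is a finite partial function from $\Nat^2$ to $\Nat$. We call $k$ the \emph{width} of $P$. A finite or total function $\gamma'$ \emph{obeys} $P$ if it extends $\gamma$ and $\gamma'(i,n)\approx e_i$ for all $(i,n)\in\operatorname{dom}\gamma'\setminus\operatorname{dom}\gamma$ with $i<k$. The finite functions that obey $P$ form a c.e.\ set, uniformly in $P$.

The tuple $P$ is a \emph{condition} if all the codes $x_{e_i}$ are total. An \emph{extension} of $P$ is a condition $(\gamma';e_0,\dots,e_{m-1})$, with $m\geq k$ and the same first $k$ indices, in which $\gamma'$ obeys $P$. A function that obeys an extension of $P$ also obeys $P$. Given a computable $\ell$, this extension \emph{respects} $(k,\ell)$ if the computable set
\begin{equation}\label{eq:respect}
\{n\ |\ x_{e_i}\text{ is blank on }[n,\ell(n))\text{ for all }i\in[k,m)\}
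\end{equation}
is infinite. In particular, $P$ itself respects $(k,\ell)$.

\begin{lem}[Divergence or a computable bound]\label{lem:force}
For each condition $P$ of width $k$ and each Turing functional $\Psi$, one of the following holds.
\begin{enumerate}[\hspace{0.5cm}(a)]
\item There is an extension of $P$, whose new codes are all eventually blank, such that $\Psi^A$ is partial for every total $A$ that obeys it.
\item There is a computable $\ell$ with $\ell(n)>n$ such that, for every extension $P^\ast$ of $P$ that respects $(k,\ell)$, there are infinitely many $n$ for which some finite $\gamma'$ obeying $P^\ast$ has $\Psi^{\gamma'}(n)\!\downarrow\,<\ell(n)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $P=(\gamma;e_0,\dots,e_{k-1})$, and let $\gamma_0,\gamma_1,\dots$ be a computable enumeration of the finite functions that obey $P$. An \emph{$n$-task} consists of numbers $j\leq n$ and $m\in[k,n]$ together with, for each $i\in[k,m)$, a finite code $\alpha_i$ of length $n$ and a number $e'_i\leq n$. There are finitely many $n$-tasks. By the recursion theorem with parameters, we can effectively assign to each $n$-task a machine $d$ that does the following. It forms the indices $w_i=w(\alpha_i,d,e'_i)$, searches for a finite $\gamma'$ that obeys
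\begin{equation}\label{eq:task}
(\gamma_j;\ e_0,\dots,e_{k-1},\ w_k,\dots,w_{m-1})
\end{equation}
and makes $\Psi^{\gamma'}(n)$ converge, and halts if it finds one.

Suppose that the machine of some $n$-task never halts. Then its codes $x_{w_i}$ are total and eventually blank, so \eqref{eq:task} is an extension of $P$. If a total $A$ obeys it, then $\Psi^A(n)$ diverges, since otherwise the search would find a finite part of $A$. So (a) holds.

Otherwise we can compute a number $\ell(n)>n$ that exceeds the halting times of the machines of all $n$-tasks and all the values $\Psi^{\gamma'}(n)$ that they find. Let $P^\ast=(\gamma_j;e_0,\dots,e_{m-1})$ be an extension of $P$ that respects $(k,\ell)$. Let $n$ be any member of \eqref{eq:respect} larger than $j$, $m$ and all the $e_i$. Consider the $n$-task given by $j$, $m$, $\alpha_i=x_{e_i}\restr_n$ and $e'_i=e_i$. Its machine $d$ halts in fewer than $\ell(n)$ steps, and $x_{e_i}$ is blank on $[n,\ell(n))$ for $i\in[k,m)$. So the triples $(\alpha_i,d,e_i)$ are confirmed and $w_i\approx e_i$. Hence the function $\gamma'$ found by $d$ obeys $P^\ast$, and (b) holds.
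\end{proof}

\emph{Construction of $A$.} List, not effectively, the computable measures $\mu\ll\rho$, and list the Turing functionals as $(\Psi_s)$. At each stage we have a condition and a finite list of triples $(\Psi,k,\ell)$, such that the condition respects each listed $(k,\ell)$. We start with the empty condition and the empty list. Stage $s$ has four steps.
\begin{enumerate}[\hspace{0.5cm}(1)]
\item Apply Lemma \ref{lem:force} to the current condition and $\Psi_s$. In case (a), pass to the extension. This removes only finitely many numbers from each set \eqref{eq:respect}. In case (b), add $(\Psi_s,k,\ell)$ to the list.
\item Apply Lemma \ref{lem:blank} to the $s$th measure, a computable upper bound of the listed functions $\ell$, and the sets \eqref{eq:respect} of the listed triples. Append an index of the resulting code to the condition. Each of these sets remains infinite.
\item For each listed triple in turn, use Lemma \ref{lem:force}(b) to extend the finite function so that $\Psi(n)$ converges to a value below $\ell(n)$ for some $n\geq s$.
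\item Extend the finite function, obeying the condition, so that it is defined on the $s$th pair.
\end{enumerate}

Let $A$ be the union of the finite functions, and let $y_i=x_{e_i}$, where $e_0,e_1,\dots$ are the indices appended in the construction. Then $A$ is total and obeys every condition that occurs, which gives clause (a) of Lemma \ref{lem:oracle}. Step (2) gives clause (b). If $\Psi_s^A$ is total, then a triple $(\Psi_s,k,\ell)$ was listed, and by step (3) we have $\Psi_s^A(n)<\ell(n)$ for infinitely many $n$. So $A$ computes no function that dominates all computable functions, and it is not high. This proves Lemma \ref{lem:oracle} and Theorem \ref{thm:BC}.

\section{Concluding remarks and open questions}

For EX-learning of continuous measures, the answer to \eqref{question} is that knowledge of the null sets saves no oracle power at all. We end with some comments on the limits of this result.

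The condition on the seed in Theorem \ref{thm:seed} is exact. Let $(\rho_Y)$ be a computable family with average $\mu\ll\rho$, and let $(U_k)$ be a universal Martin-L\"of $\rho$-test. Since $\mu(U_k)\to0$, the $\Pi^0_2$ class $\{Y\ |\ \forall k\ \rho_Y(U_k)>\delta\}$ is null for each rational $\delta>0$. So if $R$ is weakly 2-random, the constant learner that names $\rho$ succeeds with $\rho_R$-probability one.

In Theorem \ref{thm:main} it is not enough for $\rho$ to have a nonzero continuous part. Take a computable tree whose paths are all random and form a set of positive measure. Let $\rho$ be the image of $\lambda$ under the functional that copies its input until it has left the tree, and then outputs zeros. Every real in the support of $\rho$ is $\rho$-random, so a constant learner succeeds on $\EE(\rho)$.

The hard measures must also have densities with heavy tails. If $d\mu/d\rho$ lies in $L^p(\rho)$ for some $p>1$, then by H\"older's inequality every $\rho$-test has a computable subsequence that is a $\mu$-test. So all $\mu$-random reals are $\rho$-random.

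Our results bear on two comparisons with the classical theory. By Theorem \ref{thm:constant}, the subclasses of $\EE(\rho)$ on which a computable learner succeeds are closed under finite unions, in contrast with the non-union theorems of \cite{BB,BFS}. Also, Fortnow et al.\ \cite{Extremes} constructed a low oracle that BC-learns all computable functions. By Theorem \ref{thm:BC} this oracle does not BC-learn even $\EE(\lambda)$, so the equivalence conjectured in \cite[Section 4]{BS} cannot hold.

We have not characterized the oracles that BC-learn $\EE(\lambda)$. The construction in Lemma \ref{lem:oracle} is far from effective, and we do not know whether such an oracle can be $\Delta^0_2$ without being high. It would also be interesting to determine the oracles that learn $\EE(\lambda)$ under the bounded deficiency criterion of \cite{BFMS}.

\end{document}
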